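# Likelihood truncation and the speed of the slice sampler

Claude

*Autonomous unpublished manuscript*

## Summary

One way to find an integrated likelihood with TPA is to replace the likelihood $L$ by $\min\{L,M\}$ and let $M$ fall. Huber and Schott expected slice sampling to become faster along the way. Here it is shown that lowering $M$ never increases any eigenvalue of the ideal slice sampler, which draws exactly from the slice, or of the local sampler, which draws exactly from one connected component of it. For the ideal sampler, truncation has the smallest relaxation time among all flattenings of the likelihood with the same integral. The monotone transformations that never increase the total variation distance between two runs of this sampler are characterized exactly, and each is within a factor of two of a rescaled truncation. For likelihoods between $1$ and $R$, the worst slowdown caused by any continuous monotone transformation is found up to universal constants. For tempering at a fixed power $\beta\in(0,1)$ it has order $R^{\beta(1-\beta)}(\ln R)^{-2(1-\beta)}$. If exact draws are replaced by Markov moves on the slice, truncation can slow the chain exponentially.

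*Keywords and Phrases:* Slice sampling; Spectral gap; Integrated likelihood; Tempering.

## 1. INTRODUCTION

Monte Carlo methods for normalizing constants usually pass through a family of distributions between the prior and the posterior. A Markov chain that works well at both ends is of little use if it stalls in between.

Let $\mu$ be a prior on $\Omega$ and $L>0$ an integrable likelihood. For a positive integrable function $g$, write

$$Z(g)=\int g\,d\mu,\qquad d\pi_g=\frac{g\,d\mu}{Z(g)}.$$

Huber and Schott (2011) estimate $Z(L)$ by applying their Tootsie Pop Algorithm (TPA) to the truncated likelihoods $L\wedge M=\min\{L,M\}$. A run starts at $M=\infty$. It draws $X$ from $\pi_{L\wedge M}$, replaces $M$ by a uniform draw from $(0,L(X)\wedge M)$, and repeats until $M$ falls below a preset level $M_0$. The number of draws before the last is Poisson with mean

$$q=\ln\big(Z(L)/Z(L\wedge M_0)\big).$$

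They propose a slice sampler for these draws. In their Section 2.2 they suggest, without proof, that it should speed up as $M$ falls, because truncation removes modes. This raises a question. *Does truncation always help the slice sampler, and would any other way of flattening the likelihood do as well?*

For samplers that draw exactly on the slice, truncation never hurts, and in several precise senses nothing else does as well. The reason is not the removal of modes. The speed of the ideal sampler does not depend on how many modes there are, and tempering, which also lowers every peak, can make it exponentially slower.

The next section defines the ideal and local samplers, and Section 3 proves monotonicity for both. Sections 4 and 5 concern the ideal sampler. They show that truncation is the fastest flattening in every model, and identify the transformations that are always safe in total variation. Section 6 finds the worst case for a general transformation on a bounded range, and Section 7 applies this to tempering. Section 8 treats inexact moves on the slice. The last section compares the results with earlier work.

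## 2. TWO SLICE SAMPLERS

Throughout, $L$ takes values in an interval $I\subseteq(0,\infty)$, and $\mu$ is not a single atom. The sets $\{L>w\}$ for $0\le w\le\infty$ are the *slices*. Every nonempty slice is assumed to have positive prior mass.

A *transformation* is a continuous nondecreasing function $\phi:I\to(0,\infty)$. A *weight* is an integrable function of the form $g=\phi(L)$. Each set $\{g>w\}$ is then a slice.

From the state $x$, a slice sampler for $\pi_g$ draws a height $W$ uniformly from $(0,g(x))$. Two ways of finishing the step will be considered.

(a) The *ideal* sampler draws from $\mu$ conditioned on $\{g>W\}$.

(b) The *local* sampler draws from $\mu$ conditioned on the connected component of $\{g>W\}$ that contains $x$. For this sampler $\Omega$ is open in $\mathbb R^d$, $L$ is continuous, and nonempty open sets have positive prior mass.

The local sampler can pass between two modes only by drawing a height below the saddle that separates them. The *pieces* of a slice are its components in case (b). In case (a) the whole slice is the only piece. The transition operator is $P_g$ in either case.

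### 2.1. *The relaxation time*

For a bounded function $f$ and a slice $A$, set

$$v_f(A)=\sum_{C\text{ a piece of }A}\ \min_c\int_C(f-c)^2\,d\mu .$$

This is the squared $L^2$ distance on $A$ from $f$ to the functions that are constant on pieces. Hence $v_f(A)\le v_f(A')$ when $A\subseteq A'$. Define

$$\mathcal E_g(f)=\int_0^\infty v_f(\{g>w\})\,dw,\qquad \mathcal V_g(f)=\min_c\int g\,(f-c)^2\,d\mu .$$

By Fubini's theorem,

$$\int g f\,P_gf'\,d\mu=\int_0^\infty\sum_{C}\frac{1}{\mu(C)}\int_Cf\,d\mu\int_Cf'\,d\mu\ dw,$$

where $C$ runs over the pieces of $\{g>w\}$. So $P_g$ is self-adjoint on $L^2(\pi_g)$ with spectrum in $[0,1]$, and $\mathcal E_g(f)=\int gf(f-P_gf)\,d\mu$.

The *relaxation time* $T(g)\in[1,\infty]$ is the reciprocal of the spectral gap. It is the least constant for which

$$\mathcal V_g(f)\le T(g)\,\mathcal E_g(f)\quad\text{for all bounded } f .$$

Multiplying $g$ by a constant multiplies both forms by that constant. Also, for any two weights,

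$$g\le g'\quad\Longrightarrow\quad \mathcal E_g\le\mathcal E_{g'}\ \text{ and }\ \mathcal V_g\le\mathcal V_{g'}. \tag{1}$$

### 2.2. *The plateau*

When $g$ is truncated at $M$, call $\{g>M\}$ the *plateau*. Given a bounded $f$, let $f_0$ equal $f$ off the plateau, and equal the prior average of $f$ on each piece of the plateau. Put $f_1=f-f_0$.

**Lemma 1** *For either sampler,*

$$\mathcal E_{g\wedge M}(f)=\mathcal E_g(f_0)+M\int f_1^2\,d\mu .$$

*Proof.* Let $A=\{g>w\}$. If $w<M$, each piece of the plateau lies inside a piece of $A$. On each piece of $A$, therefore, $f_1$ is orthogonal to constants and to $f_0$. This gives $v_f(A)=v_{f_0}(A)+\int f_1^2\,d\mu$. If $w\ge M$, then $f_0$ is constant on the pieces of $A$, so $v_{f_0}(A)=0$. Now integrate over $w$. □

## 3. TRUNCATION NEVER SLOWS EITHER SAMPLER

Suppose the untruncated chain enters a piece of the plateau. It stays there until it draws a height below $M$, and that height is uniform on $(0,M)$. The truncated chain draws such a height at once, so it should lose nothing.

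To make this precise, let

$$\lambda_k(g)=\sup_F\ \min_{0\ne f\in F}\frac{\int gf\,P_gf\,d\mu}{\int gf^2\,d\mu},$$

where $F$ ranges over the $(k+1)$-dimensional subspaces of $L^\infty(\mu)$, assuming there are any. When $P_g$ is compact, these are its eigenvalues in decreasing order. In all cases $T(g)=1/(1-\lambda_1(g))$.

**Theorem 1** *For the ideal and the local sampler, and for $0<M\le M'\le\infty$,*

$$\lambda_k(L\wedge M)\le\lambda_k(L\wedge M')\quad\text{for every }k.$$

*In particular, $T(L\wedge M)$ is nondecreasing in $M$ and is at most $T(L)$.*

*Proof.* Take $M$ finite, and let $g=L\wedge M'$ and $h=g\wedge M$. Suppose $\lambda\in(0,1]$, and that $\mathcal E_h(f)\le(1-\lambda)\int hf^2\,d\mu$ on a space $F$ of dimension $k+1$. Since $\int hf^2\,d\mu=\int hf_0^2\,d\mu+M\int f_1^2\,d\mu$, Lemma 1 gives

$$\mathcal E_g(f_0)+\lambda M\int f_1^2\,d\mu\le(1-\lambda)\int hf_0^2\,d\mu\le(1-\lambda)\int gf_0^2\,d\mu$$

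for $f\in F$. Thus $f_0=0$ forces $f_1=0$, and the functions $f_0$ form a space of dimension $k+1$. The same inequality shows that $\lambda_k(g)\ge\lambda$. □

## 4. TRUNCATION IS THE FASTEST FLATTENING

Call a transformation a *flattening* if $\phi(y)/y$ is nonincreasing and at most $1$. Such a transformation lowers the likelihood and does not enlarge the ratio of a higher likelihood to a lower one. Truncations are flattenings, and so are the powers $y^\beta$ with $0\le\beta\le1$ when $L\ge1$.

TPA can be run on any continuously nested family of flattenings. It passes $\phi(L)$ after an expected $\ln(Z(L)/Z(\phi(L)))$ steps. Two flattenings with the same integral therefore represent the same stage of the algorithm, and it is fair to compare their samplers.

**Theorem 2** *For the ideal sampler, if $\phi$ is a flattening and $Z(L\wedge M)\le Z(\phi(L))$, then*

$$T(L\wedge M)\le T(\phi(L)).$$

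*Proof.* Put $g=\phi(L)$, $h=L\wedge M$ and $T=T(g)$, and assume $T<\infty$. The main step is to prove

$$\mathcal V_h(f)\le T\,\mathcal E_h(f) \tag{2}$$

when $f$ is a bounded nonincreasing function of $h$.

After subtracting a constant, $f\ge0$ and $f=0$ on $\{L>M\}$. Then $hf=Lf$, and $\mathcal E_h(f)=\mathcal E_L(f)$ by Lemma 1. Let $m$ be the mean of $f$ under $\pi_h$. Since $g\le L$ and $Z(g)\ge Z(h)$, the mean of $f$ under $\pi_g$ is at most $m$.

Let $B$ be a nonempty slice. The values of $f$ on $B$ are no larger than its values off $B$. So the mean of $f$ under $\pi_g(\cdot\mid B)$ is also at most $m$, and

$$\min_c\int_Bg\,(f-c)^2\,d\mu\ \ge\int_Bg\,(f^2-mf)\,d\mu .$$

Let $\tilde f$ equal $f$ on $B$, and off $B$ let it equal the prior average of $f$ over $B$. Every slice $A$ either contains $B$ or is contained in it, and in both cases $v_{\tilde f}(A)=v_f(A\cap B)$. The inequality $\mathcal V_g(\tilde f)\le T\mathcal E_g(\tilde f)$ now yields

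$$\int_Bg\,(f^2-mf)\,d\mu\le T\int_0^\infty v_f(\{g>w\}\cap B)\,dw. \tag{3}$$

Because $y/\phi(y)$ is continuous and nondecreasing, $B_t=\{L/g>t\}$ is a slice. Apply (3) to $B_t$ and integrate over $t>0$. The left side becomes $\int L(f^2-mf)\,d\mu=\mathcal V_h(f)$.

For the right side, consider the set function $A\mapsto\min_c\int_A(f-c)^2\,d\mu$. It is monotone, and it is continuous along monotone sequences of sets because $f$ is bounded. So there is a finite measure $\omega$ on $I$ such that its value at $\{L\in J\}$ is $\omega(J\cap I)$ for every upper half-line $J$. Therefore

$$\int_0^\infty\!\!\int_0^\infty v_f(\{g>w\}\cap B_t)\,dw\,dt=\int\phi(y)\,\frac{y}{\phi(y)}\,\omega(dy)=\int y\,\omega(dy)=\mathcal E_L(f).$$

This proves (2).

It remains to pass to general functions. The operator $P_h$ preserves nonincreasing functions of $h$, since a higher state draws a stochastically higher slice (Roberts and Rosenthal, 1999). Take such an $f$, bounded and with mean zero, and let $\sigma$ be its spectral measure on $[0,1]$. Applying (2) to $P_h^nf$ gives

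$$\int z^{2n+1}\,\sigma(dz)\le(1-1/T)\int z^{2n}\,\sigma(dz)\quad\text{for all }n.$$

Letting $n\to\infty$ shows that $\sigma$ is carried by $[0,1-1/T]$. These functions $f$ span a dense subspace of the mean zero functions of $h$. The range of $P_h$ consists of functions of $h$, so $P_h$ vanishes on their orthogonal complement. Hence the spectral gap is at least $1/T$. □

## 5. SAFE TRANSFORMATIONS

The relaxation time describes long runs. A stronger request is that a transformation help from every pair of starting points and at every time. For the ideal sampler, write

$$d_g^{\,n}(x,x')=\|P_g^n(x,\cdot)-P_g^n(x',\cdot)\|_{\rm TV}.$$

Call $\phi$ *safe* if $d_{\phi(L)}^{\,n}(x,x')\le d_L^{\,n}(x,x')$ for every prior, every likelihood with values in $I$, all $x,x'$, and all $n\ge1$. The first step is to locate the set on which the distance is attained.

**Lemma 2** *If $g(x)\le g(x')$ and $n\ge1$, there is an upper half-line $J$ with*

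$$d_g^{\,n}(x,x')=P_g^n(x',\{g\in J\})-P_g^n(x,\{g\in J\}).$$

*Proof.* Say that a function *crosses upward* if it is nonpositive below some point of $[0,\infty]$ and nonnegative above it. Let $a_n(w)$ be the density of the $n$th height starting from $x'$, minus the same density starting from $x$. The corresponding difference for the $n$th state has density $b_n(g)$ with respect to $\mu$, where

$$b_n(y)=\int_0^y\frac{a_n(w)}{\mu(g>w)}\,dw,\qquad a_{n+1}(w)=\int_{\{g>w\}}\frac{b_n(g)}{g}\,d\mu .$$

The function $a_1$ is a difference of two uniform densities and crosses upward. If $a_n$ crosses upward at $s$, then $b_n$ is nonpositive up to $s$ and nondecreasing after it, so $b_n$ crosses upward. If $b_n$ crosses upward at $s$, then $a_{n+1}$ is nondecreasing below $s$ and nonnegative from $s$ on, so it crosses upward too. Thus every $b_n$ is nonnegative on an upper half-line and nonpositive off it. □

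**Theorem 3** *A transformation $\phi$ is safe if and only if*

$$\frac1{\phi(y)}=\frac cy+\rho(y) \tag{4}$$

*for a constant $c\ge0$ and a nonnegative nondecreasing function $\rho$. If $\phi$ is safe and not constant, then for some $M\in(0,\infty]$,*

$$\tfrac12\,(y\wedge M)\le c\,\phi(y)\le y\wedge M\quad\text{for all }y\in I. \tag{5}$$

Truncation is the case $c=1$, $\rho(y)=(1/M-1/y)^+$. Taking $\rho=1/M$ gives the smooth cap $yM/(y+M)$, which has the form of the optimal bridge of Meng and Wong (1996).

*Proof.* First note that (4) is equivalent to

$$\frac{\phi(s)}{\phi(y)}-\frac{\phi(s)}{\phi(y')}\le\frac sy-\frac s{y'}\quad\text{for all }s\le y\le y'\text{ in }I. \tag{6}$$

Indeed, (4) gives $c\,\phi(s)\le s$ and $1/\phi(y)-1/\phi(y')\le c\,(1/y-1/y')$, which together imply (6). Conversely, (6) with $s=y$ shows that $y/\phi(y)$ is nondecreasing. Let $c$ be its infimum, so that $\rho(y)=1/\phi(y)-c/y$ is nonnegative. Dividing (6) by $\phi(s)$ and taking the infimum over $s\le y$ shows that $\rho$ is nondecreasing.

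Suppose $\phi$ is safe. Take three states with likelihoods $s,y,y'$ and prior masses $1-p-p^2$, $p^2$ and $p$, and let $p\to0$. With probability tending to one, a height below $\phi(s)$ leads to the first state, and any other height leads to the third. So the one-step distance between the second and third states tends to the left side of (6). For $L$ itself it tends to the right side. This proves (6).

Now suppose (6) holds. For bounded functions of the likelihood value, write $u\preceq u'$ if both $u$ and $u'-u$ are nondecreasing. Let $Q_\phi$ and $Q$ denote the actions of $P_{\phi(L)}$ and $P_L$ on such functions.

From a state with likelihood $y$, the sampler for $\phi(L)$ uses the slice $\{L>\Sigma\}$. Here $\Sigma$ is the largest $s\in I$ with $\phi(s)\le W$, or $0$ if there is none. For $s\in I$,

$$\Pr(\Sigma\ge s)=\Big(1-\frac{\phi(s)}{\phi(y)}\Big)^+\ \preceq\ \Big(1-\frac sy\Big)^+$$

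as functions of $y$, by (6). The right side is the same probability for the untransformed sampler. The comparison extends to open half-lines by taking limits.

Let $u$ be bounded and nondecreasing. Then $Q_\phi u(y)=\mathrm E[\bar u(\Sigma)]$, where $\bar u(s)$ is the prior average of $u(L)$ over $\{L>s\}$. The function $\bar u$ is bounded, nondecreasing, and independent of $\phi$. It is therefore a constant plus a positive mixture of indicators of upper half-lines, and so $Q_\phi u\preceq Qu$.

In particular, both operators preserve monotonicity, and by linearity $Q$ preserves $\preceq$. Induction gives

$$Q_\phi^{n+1}u\preceq Q\,Q_\phi^nu\preceq Q^{n+1}u.$$

Let $y=L(x)\le y'=L(x')$. By Lemma 2 there is a nondecreasing indicator function $u$ with

$$d_{\phi(L)}^{\,n}(x,x')=Q_\phi^nu(y')-Q_\phi^nu(y)\le Q^nu(y')-Q^nu(y)\le d_L^{\,n}(x,x').$$

So $\phi$ is safe.

Finally, if $c=0$ in (4), then $\phi$ is nonincreasing and hence constant. Otherwise let $\rho^*=\sup\rho$. For $y'\ge y$ we have $1/\phi(y)\ge1/\phi(y')\ge\rho(y')$, and so

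$$\max\{c/y,\rho^*\}\le1/\phi(y)\le c/y+\rho^*.$$

This gives (5) with $M=c/\rho^*$. □

For TPA, this means that one burn-in length, chosen for the posterior, serves at every level.

**Corollary 3.1** *Suppose $d_L^{\,n}(x,x')\le\eta$ for all $x,x'$. Make $r$ runs of TPA, replacing each draw by $n$ steps of the ideal sampler for the current truncated likelihood, from any starting point. Then the law of the total count is within $r(1+q)\eta$, in total variation, of the Poisson law with mean $rq$.*

*Proof.* Apply Theorem 3 to $L\wedge M$ and average $x'$ over $\pi_{L\wedge M}$. This shows that each draw is within $\eta$ of its target. Couple the draws with those of the exact algorithm until the first disagreement. The exact algorithm makes $r(1+q)$ draws on average, so a disagreement has probability at most $r(1+q)\eta$. □

## 6. THE WORST CASE FOR A GENERAL TRANSFORMATION

A transformation that is not safe might still do little harm. To measure the harm, fix $I=[1,R]$ and let

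$$S(\phi)=\sup\frac{T(\phi(L))}{T(L)}.$$

The supremum is over both samplers, and over all models with $1\le L\le R$ and $T(L)<\infty$.

Two things can go wrong. The transformation can make a peak taller relative to its base. It can also favor low likelihoods over intermediate ones while still rewarding the highest, which creates a bottleneck. The next two quantities measure these effects, with $1\le a\le b\le R$ in both:

$$\Gamma_1=\max_{a\le b}\frac{a\,\phi(b)}{b\,\phi(a)},\qquad
\Gamma_2=\sup_{0<\epsilon\le1/3}\ \max_{a\le b}\ \min\Big\{\frac{\phi(a)}{\phi(b)}\Big(\frac ba\Big)^{1-\epsilon},\ \epsilon^2\,\frac{\phi(R)}{\phi(b)}\Big\}.$$

Put $\Gamma=\max\{\Gamma_1,\Gamma_2\}\ge1$. To show that nothing else can go wrong, we need the fact that very mild tempering is harmless.

**Lemma 3** *Let $1\le L\le R$, $T=T(L)<\infty$ and $\epsilon=1/(3\sqrt T)$. Let $\psi$ be a positive function on $(0,\infty)$ with*

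$$(y/w)^{1-\epsilon}\le\psi(y)/\psi(w)\le y/w\quad\text{for }w\le y.$$

*Then $T(\psi(L))\le4T$, for either sampler.*

*Proof.* Write $\psi(y)=y\,k(y)^2$ with $k>0$, so that $1\le k(w)/k(y)\le(y/w)^{\epsilon/2}$ for $w\le y$. Given a bounded $f$, add a constant to it so that $f^*=k(L)f$ has posterior mean zero. Then

$$N:=\int\psi(L)f^2\,d\mu=\mathcal V_L(f^*)\le T\,\mathcal E_L(f^*).$$

On the slice $A_w=\{L>w\}$, compare $f^*$ with $k(w)f$. The triangle inequality gives

$$v_{f^*}(A_w)^{1/2}\le k(w)\,v_f(A_w)^{1/2}+\Big(\int_{A_w}\big((L/w)^{\epsilon/2}-1\big)^2(f^*)^2\,d\mu\Big)^{1/2}.$$

The function $\psi$ is a locally Lipschitz increasing bijection of $(0,\infty)$. Almost everywhere, $k(w)^2\le\psi'(w)/(1-\epsilon)\le\frac32\psi'(w)$. So the square of the first term on the right integrates over $w$ to at most $\frac32\mathcal E_{\psi(L)}(f)$. The square of the second integrates to

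$$N\int_0^1(t^{-\epsilon/2}-1)^2\,dt=\frac{\epsilon^2N}{(1-\epsilon)(2-\epsilon)}\le\epsilon^2N.$$

By Minkowski's inequality, $\sqrt N\le\big(\frac32T\,\mathcal E_{\psi(L)}(f)\big)^{1/2}+\frac13\sqrt N$. Hence $\mathcal V_{\psi(L)}(f)\le N\le\frac{27}8T\,\mathcal E_{\psi(L)}(f)$. □

**Theorem 4** *For every transformation $\phi$ on $[1,R]$,*

$$\Gamma/9\le S(\phi)\le13\,\Gamma .$$

*The lower bound holds even if only the ideal sampler is allowed.*

*Proof.* For the upper bound, fix a model and take $T$ and $\epsilon$ as in Lemma 3. Define

$$\psi(y)=\max_{1\le a\le R}\phi(a)\min\{y/a,\,(y/a)^{1-\epsilon}\},\qquad M=\epsilon^2\phi(R).$$

Then $\psi$ satisfies the hypothesis of Lemma 3, and $\psi\ge\phi$ on $[1,R]$. For $y\in[1,R]$, if the maximum is attained at some $a\ge y$, then $\psi(y)\le\Gamma_1\phi(y)$. Otherwise $\psi(y)\wedge M\le\Gamma_2\phi(y)$. In both cases $\psi\wedge M\le\Gamma\phi$.

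Let $g=\psi(L)$, and split $f=f_0+f_1$ at the plateau $\{g>M\}$. By (1), Lemma 3, and the bound $\phi(L)\le\phi(R)=9TM$,

$$\mathcal V_{\phi(L)}(f)^{1/2}\le\big(4T\,\mathcal E_g(f_0)\big)^{1/2}+\Big(9T\,M\int f_1^2\,d\mu\Big)^{1/2}.$$

The Cauchy–Schwarz inequality, Lemma 1 and (1) now give

$$\mathcal V_{\phi(L)}(f)\le13\,T\,\mathcal E_{g\wedge M}(f)\le13\,T\,\Gamma\,\mathcal E_{\phi(L)}(f).$$

For the lower bound, first take two states with likelihoods $a\le b$ and prior masses $1-p$ and $p$. The spectral gap is $p+(1-p)a/b$. Letting $p\to0$, for $L$ and for $\phi(L)$, shows that $S(\phi)\ge\Gamma_1\ge1$.

The terms of $\Gamma_2$ with $a=b$ or $b=R$ are at most $1$. So fix $a<b<R$ and $\epsilon\le1/3$. Let $\Omega=[a,b]\cup\{R\}$ and $L(y)=y$, and define the prior by

$$\mu(L>w)=\epsilon\,(a/w)^{1-\epsilon}\ \text{ for }a\le w<b,\qquad \mu(\{R\})=p:=\epsilon^2(a/b)^{1-\epsilon}.$$

To bound $T(L)$, put $\alpha=\epsilon/2$ and $\theta=\alpha/(1-\alpha)$, so that $\epsilon/2\le\theta\le\epsilon$. Let $u(y)=y^{-\alpha}$ on $[a,b]$, and $u(R)=0$.

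Under the Pareto law with tail $(w/y)^{1-\epsilon}$ for $y\ge w$, the mean of $y^{-\alpha}$ is $(1-\theta)w^{-\alpha}$. For $a\le w<b$, the prior conditioned on $\{L>w\}$ agrees with this law below $b$. Given $L\ge b$, the mean of $u$ is $(1-\epsilon)b^{-\alpha}$, which is no more than the Pareto value $(1-\theta)b^{-\alpha}$. So the average of $u$ over $\{L>w\}$ is at most $(1-\theta)w^{-\alpha}$.

For $w<a$ the slice also includes the atom of mass $1-\epsilon$ at $a$. The average is then at most $(1-\epsilon\theta)a^{-\alpha}\le(1-\theta^2)a^{-\alpha}$. Integrating over $w$, and using $1/(1-\alpha)=1+\theta$, gives

$$P_Lu\le(1-\theta^2)\,u\quad\text{on }[a,b].$$

Given $f$, subtract a constant so that $f(R)=0$. For $y,y'\in[a,b]$,

$$2f(y)f(y')\le f(y)^2\frac{u(y')}{u(y)}+f(y')^2\frac{u(y)}{u(y')}.$$

By reversibility, $\int Lf\,P_Lf\,d\mu\le(1-\theta^2)\int Lf^2\,d\mu$. Therefore $T(L)\le\theta^{-2}\le4/\epsilon^2$.

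For the transformed sampler, let $f$ be the indicator of $\{R\}$. Slices at heights below $\phi(b)$ have $v_f\le p$, and all other slices have $v_f=0$. Thus $\mathcal E_{\phi(L)}(f)\le p\,\phi(b)$. Since $p\le1/9$,

$$\mathcal V_{\phi(L)}(f)\ge\tfrac12\min\{(1-p)\phi(a),\,p\,\phi(R)\}\ge\tfrac49\min\{\phi(a),\,p\,\phi(R)\}.$$

So in this model

$$T(L)\le\frac4{\epsilon^2},\qquad T(\phi(L))\ge\frac4{9\epsilon^2}\min\Big\{\frac{\phi(a)}{\phi(b)}\Big(\frac ba\Big)^{1-\epsilon},\ \epsilon^2\frac{\phi(R)}{\phi(b)}\Big\}. \tag{7}$$

It follows that $S(\phi)\ge\Gamma_2/9$. □

Up to a logarithmic factor, the worst slowdown is simply the distance to the nearest truncation.

**Corollary 4.1** *Let $K(\phi)$ be the infimum of those $K$ for which $\phi(y)\le c\,(y\wedge M)\le K\phi(y)$ on $[1,R]$ for some $c,M>0$. Then*

$$\frac{K(\phi)}{9\,(3+\ln R)^2}\le S(\phi)\le K(\phi).$$

*Proof.* For any such $c$, $M$ and $K$, Theorem 1 and (1) give

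$$\mathcal V_{\phi(L)}\le c\,\mathcal V_{L\wedge M}\le c\,T(L)\,\mathcal E_{L\wedge M}\le K\,T(L)\,\mathcal E_{\phi(L)}.$$

For the other side, choose $c=\max_a\phi(a)/a$ and $M=\phi(R)/c$. This shows that

$$K(\phi)\le\max_{a,b\in[1,R]}\min\Big\{\frac{\phi(a)\,b}{\phi(b)\,a},\ \frac{\phi(R)}{\phi(b)}\Big\}.$$

Terms with $a\ge b$ are at most $\Gamma_1$. For $a\le b$, take $\epsilon=1/(3+\ln R)$. Then $(b/a)^\epsilon\le e\le\epsilon^{-2}$, so the term is at most $\epsilon^{-2}\Gamma_2$. Now apply Theorem 4. □

## 7. EXAMPLE: TEMPERING

The usual way to connect prior and posterior is $\phi(y)=y^\beta$, with $0<\beta<1$. Suppose $1\le L\le R$. By Theorem 2, the ideal sampler for $L^\beta$ is never faster than the one for the truncation with the same integral.

It can be much slower. Taking $\epsilon=1/3$, $a=1$ and $b=R^{3/4}$ in (7) gives a model with

$$T(L\wedge M)\le36\ \text{ for every }M,\qquad T(L^{1/2})\ge\tfrac49R^{1/8}.$$

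When $\ln R$ grows linearly with the number of observations, this is an exponential separation.

Theorem 4 also gives the exact order of the worst case. Here $\Gamma_1=1$. A term of $\Gamma_2$ can exceed $1$ only if $\epsilon<1-\beta$ and $\epsilon^2R^\beta>1$. In that case the best choice is $a=1$ and $b^{1-\epsilon}=\epsilon^2R^\beta$, which makes both entries of the minimum equal to

$$(\epsilon^2R^\beta)^{1-\beta-\beta\epsilon/(1-\epsilon)}.$$

Put $\epsilon=t/\ln R$, and divide this value by $R^{\beta(1-\beta)}(\ln R)^{-2(1-\beta)}$. The quotient is at most $3t^{2(1-\beta)}e^{-\beta^2t}$, which is bounded in $t$. At $t=1$ it is at least $e^{-3/2}$ for large $R$. Hence, for fixed $\beta$ and $R\to\infty$,

$$S(y^\beta)=\Theta\!\left(\frac{R^{\beta(1-\beta)}}{(\ln R)^{2(1-\beta)}}\right).$$

In particular, the logarithmic factor in Corollary 4.1 cannot be replaced by a constant.

## 8. APPROXIMATE SAMPLING ON THE SLICE

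In practice, the exact draw from $\{L>w\}$ is often replaced by one step of a kernel $H_w$ that is reversible for the prior on that slice (see Neal, 2003). Suppose the same kernels are used at every truncation level. The form $\mathcal E_{L\wedge M}$ is then replaced by

$$\mathcal D_M(f)=\frac12\int_0^M\!\int_{\{L>w\}}\!\int(f(x)-f(x'))^2\,H_w(x,dx')\,\mu(dx)\,dw .$$

Let $T^H_M$ be the least constant with $\mathcal V_{L\wedge M}\le T_M^H\,\mathcal D_M$.

Such a chain has to move across the plateau in steps, and this may be slow. Treat the plateau as a single piece, and let $\tau_M$ be the least constant with

$$M\,v_f(\{L>M\})\le\tau_M\,\mathcal D_M(f)\quad\text{for all bounded }f.$$

The next result says that this is the only new obstacle that truncation creates.

**Theorem 5** *For $0<M<\infty$,*

$$\tau_M\le T_M^H\le\tau_M+(2+4\tau_M)\,T^H_\infty .$$

*Proof.* Split $f=f_0+f_1$ at the plateau. Then $v_f(\{L>M\})=\int f_1^2\,d\mu$, and

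$$\mathcal V_{L\wedge M}(f)=\mathcal V_{L\wedge M}(f_0)+M\int f_1^2\,d\mu .$$

This gives the lower bound. For the upper bound, the last term is at most $\tau_M\mathcal D_M(f)$. Since $f_0$ is constant on the plateau,

$$\mathcal V_{L\wedge M}(f_0)\le\mathcal V_L(f_0)\le T^H_\infty\,\mathcal D_\infty(f_0)=T^H_\infty\,\mathcal D_M(f_0).$$

Finally, $\mathcal D_M(f_0)\le2\mathcal D_M(f)+2\mathcal D_M(f_1)$, and $\mathcal D_M(f_1)\le2M\int f_1^2\,d\mu\le2\tau_M\mathcal D_M(f)$. □

The obstacle can be severe. The Metropolis chain that flips one random coordinate of $x\in\{0,1\}^d$ is a sampler of this type for the uniform prior (Power et al., 2024, Lemma 27). Let $d$ be even, and let $|x|$ be the number of ones. Let $e(x)$ be the number of ones in the first half times the number in the second half. Set

$$M=(2d)^{-d},\qquad L(x)=(2d)^{-|x|}\,(4^{-d}M)^{e(x)}.$$

Under the posterior, each coordinate equals one with conditional probability at most $1/(2d)$. The random scan Gibbs sampler therefore contracts expected Hamming distance by a factor $1-1/(2d)$. Such a contraction gives a spectral gap of at least $1/(2d)$ (Levin and Peres, 2017, Theorem 13.1). The Metropolis chain makes every move with at least the same probability, so $T^H_\infty\le2d$. For the prior itself the corresponding constant is $d/2$.

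After truncation, states with $e(x)=0$ have weight $M$, and all others have weight at most $4^{-d}M$. Let $f$ indicate the nonzero states whose ones all lie in the first half. A move out of this set goes either to zero or to a state with $e(x)>0$. So $\mathcal D_M(f)\le M/2+2^{-d}M\le M$, while $\mathcal V_{L\wedge M}(f)\ge(2^{d/2}-1)M/2$. Hence $T_M^H\ge(2^{d/2}-1)/2$.

## 9. COMPARISON TO EARLIER WORK

Earlier convergence results for slice sampling mostly bound the speed for a given class of targets, or compare two samplers with the same target. Here the sampler is fixed and the target changes.

- Roberts and Rosenthal (1999) proved that the ideal sampler is stochastically monotone. Natarovskii, Rudolf and Sprungk (2021) showed that its gap depends only on the measures of the slices. They and Schär (2023) bound the gap under shape conditions on those measures. No shape condition is used here.

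- The minorization argument of Mira and Tierney (2002) gives $T(g)\le\sup g/Z(g)$ for the ideal sampler. This bound improves under truncation, but it also improves under tempering. It cannot detect the difference found in Section 7.

- Polson and Scott (2014) study slice sampling with a reweighted height, which amounts to choosing $\phi$, and propose a heuristic for the choice. Theorems 2, 3 and 4 say which flattening is fastest, which transformations are always safe, and how much the others can cost.

- Power et al. (2024) compare exact and inexact moves on the slice for a fixed target. The integral formulas for $\mathcal E_g$ (in the ideal case) and $\mathcal D_M$ appear in their paper.

- Tempering is known to create bottlenecks for other chains. See Bhatnagar and Randall (2004) for the Potts model, and Chehab et al. (2025) for Langevin dynamics.

- Several tools are adapted from other settings. Theorem 1 is related to the fact that watching a reversible chain on a subset cannot reduce its gap (Aldous and Fill, 2002). Lemma 2 is a variation diminishing argument in the style of Karlin (1968). The use of (1) follows Holley and Stroock (1987). The substitution in Lemma 3 is a standard way to perturb Poincaré inequalities for diffusions (see Cattiaux and Guillin, 2022).

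All of the results count steps of the chain, and say nothing about the cost of a draw from a slice. Theorems 2 and 3 are proved only for the ideal sampler, and the constants in Theorem 4 have not been optimized.
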